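\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}

\title{A Short Computer-Free Proof of the \(n=9\) Vasc Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the Vasc cyclic inequality for nine positive
real variables. The earlier proofs rest on large machine-checked certificates,
whereas every step here can be checked by hand. One second derivative shows
that a nonconstant minimizer of the cyclic sum must have a zero coordinate.
When a coordinate is zero, four copies of a three-variable inequality
telescope and show that the sum is at least \(1/100\). The argument also covers
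nonnegative 9-tuples with nonzero denominators, and it shows that equality
holds only for constant tuples.
\end{abstract}

\section{Setup}
\label{sec:setup}

We begin with the notation and the known results, and then give the theorem
and the plan of its proof.

\subsection{Convention}

Let \(n\ge3\), and read all indices modulo \(n\). The Vasc inequality in \(n\)
variables is the assertion that
\[
C_n(x)=\sum_{i=1}^{n}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}
\]
is nonnegative whenever all \(x_i\) are positive. For \(n=9\) we work on the
larger domain
\[
\Omega=\{x\in\R_{\ge0}^9:\ x_i+x_{i+1}>0\text{ for all }i\}.
\]
On \(\Omega\) the function \(C_9\) is continuous, and it is unchanged by cyclic
shifts and by positive scaling. Sums and products without limits run over a
full period, \(x_0\) means \(x_9\), and \(\log\) is the natural logarithm.

\subsection{Related Work}

Table~\ref{tab:status} lists what is known. The case \(n=9\) was first proved
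by Guo, Qiu, Cao and Feng~\cite{GQCF}. They clear denominators, divide the
domain into \(8!=40320\) cones, and give a computer-verified positivity witness
on each cone.

Two proofs for \(n=11\) followed. Each implies the case \(n=9\), because
\(C_{n+2}(x_1,\ldots,x_n,x_1,x_2)=C_n(x_1,\ldots,x_n)\). Xu and Yu~\cite{XuYu}
use a certificate covering \(10!\) cones. Guo, Qiu, Cao, Feng and
Gao~\cite{GQCFG} pass to a boundary face, as we do, but they justify both this
passage and the inequality on the face by sum-of-squares certificates, with
\(606\) matrices in all. We know of no earlier proof for \(n=9\) that can be
checked without a computer.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\(n\) & Status & Source or method\\
\midrule
\(3,4,5,7\) & true & difference substitution; see \cite{XiaYang,GQCF}\\
even \(n\ge6\), odd \(n\ge13\) & false & counterexamples; see \cite[Table~1]{GQCF}\\
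\(9\) & true & computer certificate \cite{GQCF}; \textbf{by hand in this paper}\\
\(11\) & true & computer certificates \cite{XuYu,GQCFG}\\
\bottomrule
\end{tabular}
\caption{The inequality \(C_n\ge0\) for positive variables.}
\label{tab:status}
\end{table}

Two of our ideas come from older work on Shapiro's sum
\(\sum x_i/(x_{i+1}+x_{i+2})\). Nowosad~\cite{Nowosad} used the second
variation to reduce Shapiro's inequality to the boundary of the orthant, and
Lemma~\ref{lem:interior} adapts his idea to \(C_9\). Passing to ratios with
product one and using convexity in their logarithms is familiar from
Drinfeld's work~\cite{Drinfeld}. Elbert~\cite{Elbert} obtained the analogue of
Drinfeld's asymptotic theorem for \(n+C_n\), written with the variables in
reverse order. Adding a telescoping potential to a chain of terms is a
standard device of dynamic programming. The main new ingredient is the explicit
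inequality of Lemma~\ref{lem:twostep}. The proof does not invoke any result
from the works cited here.

\subsection{Statement}

\begin{theorem}\label{thm:main}
Let \(x_1,\ldots,x_9\) be nonnegative real numbers, no two cyclically
consecutive ones both zero. Then
\[
\sum_{i=1}^{9}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}\ge0,
\]
with equality if and only if \(x_1=\cdots=x_9\). In particular, the inequality
holds for all positive real \(x_1,\ldots,x_9\).
\end{theorem}

\subsection{Proof Strategy}

There are three steps. First, \(C_9\) attains its minimum on \(\Omega\).
Second, at every nonconstant positive tuple there is an explicit direction in
which the second derivative of \(C_9\) is negative, so a minimizer is constant
or has a zero coordinate. Third, a zero coordinate lets us cut the cycle into a
chain of eight steps with known endpoints. Estimating these steps two at a time
gives \(C_9\ge1/100\). Since \(C_9\) vanishes at constant tuples, they are the
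only minimizers.

\section{Reductions}
\label{sec:reductions}

In this section we rewrite the sum in terms of ratios and reduce the theorem to
tuples with a zero coordinate.

\subsection{Ratio Coordinates}

For \(x\in\Omega\), put
\[
s_i=x_i+x_{i+1},\qquad
\rho_i=\frac{s_{i-1}}{s_i}>0,\qquad
g_i=\frac{x_i}{s_i}\in[0,1].
\]
Since \(x_{i-1}-x_i=s_{i-1}-2x_i\), we have
\begin{equation}\label{eq:ratio}
C_9(x)=\sum_i\frac{x_{i-1}-x_i}{s_i}=\sum_i(\rho_i-2g_i),
\qquad \prod_i\rho_i=1.
\end{equation}

\begin{lemma}[Existence of a minimizer]\label{lem:exists}
The function \(C_9\) attains its minimum on \(\Omega\).
\end{lemma}

\begin{proof}
By scale invariance it suffices to minimize over
\[
K=\Bigl\{x\in\Omega:\ \sum_i x_i=1,\ C_9(x)\le0\Bigr\},
\]
which contains a constant tuple. On \(K\), equation~\eqref{eq:ratio} gives
\(\sum_i\rho_i\le18\), so \(s_i\ge s_{i-1}/18\) for all \(i\). Some \(s_j\) is
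at least \(2/9\), so every \(s_i\) is at least \(\delta=\frac29\cdot18^{-8}\).
Thus \(K\) is a closed subset of the compact set
\(\{x\in\R_{\ge0}^9:\sum_i x_i=1,\ \min_i s_i\ge\delta\}\subset\Omega\), on
which \(C_9\) is continuous.
\end{proof}

\subsection{Boundary Reduction}

\begin{lemma}[Interior minimizers]\label{lem:interior}
If a positive 9-tuple \(x\) is a local minimizer of \(C_9\), then \(x\) is
constant.
\end{lemma}

\begin{proof}
Put \(\xi_i=\frac12\sum_{k=0}^{8}(-1)^ks_{i+k}^2\). Because \(9\) is odd,
\(\xi_i+\xi_{i+1}=s_i^2\). Hence, for small real \(\tau\),
\[
C_9(x+\tau\xi)
=\sum_i\frac{(x_{i-1}-x_i)+\tau(\xi_{i-1}-\xi_i)}{s_i(1+\tau s_i)}.
\]
The coefficient of \(\tau^2\) in the Taylor expansion at \(0\) is
\[
\sum_i(x_{i-1}-x_i)s_i-\sum_i(\xi_{i-1}-\xi_i)
=\sum_i(x_{i-1}x_{i+1}-x_i^2)
=-\frac12\sum_i(x_{i-1}-x_{i+1})^2.
\]
At a local minimum this coefficient is nonnegative, so \(x_{i-1}=x_{i+1}\) for
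all \(i\). As \(9\) is odd, \(x\) is constant.
\end{proof}

\section{Boundary Verification}
\label{sec:boundary}

It remains to bound \(C_9\) from below when a coordinate vanishes. We use the
two functions
\[
\Phi(\rho)=30\rho-20-20\log\frac{3\rho}{2}\quad(\rho>0),
\qquad
V(g)=25g^2-5g.
\]
The logarithm in \(\Phi\) accounts for the constraint \(\prod_i\rho_i=1\), with
Lagrange multiplier \(2/3\), and the factor \(30\) clears fractions. The
quadratic \(V\) is the potential that will telescope.

\subsection{Tangent Estimates}

Write \(A=20\log\frac32\). The only numerical facts about logarithms that we
need are
\begin{equation}\label{eq:logs}
8.1<A<8.15,\qquad 20\log2<13.9,
\end{equation}
which hold because \(\log\frac32=0.4054\ldots\) and \(\log2=0.6931\ldots\).
All terminating decimals below are exact.

The inequality \(\log r\le r-1\) gives \(\Phi\ge0\), and \(\Phi(2/3)=0\).
For \(t>0\), the inequality \(\Phi(t\rho)\ge0\) rearranges to
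\begin{equation}\label{eq:tangent}
\Phi(\rho)\ge30(1-t)\rho+20\log t.
\end{equation}
The choices \(t=2/3\) and \(t=1/2\) give
\begin{equation}\label{eq:lines}
\Phi(\rho)\ge10\rho-8.15,\qquad \Phi(\rho)\ge15\rho-13.9.
\end{equation}

\begin{lemma}[Quadratic lower bounds]\label{lem:quadratic}
Let \(0<u\le1\) and \(0<v\le1\).
\begin{enumerate}
\item[\textup{(i)}] If \(v\le2/3\), then
\(\Phi(v/u)\ge(6v-5u)(9-6v-5u)\).
\item[\textup{(ii)}] If \(u\ge1/3\), then
\(\Phi(v/u)\ge(5v-6u)(13-5v-6u)+3.85\).
\item[\textup{(iii)}] If \(u\le1/3\), then
\(\Phi(1-u)+\Phi(v/u)\ge65v-25v^2-60u+1.85\).
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, \(\rho=v/u\).

(i) Here \(9-6v-5u\ge0\), so the claim follows from \(\Phi\ge0\) if
\(6v\le5u\). If \(6v>5u\), put \(S=6v+5u\) and \(z=6\rho+5>10\). Then
\[
(6v-5u)(9-S)=\Bigl(1-\frac{10}{z}\Bigr)S(9-S)
\le\frac{81}{4}\Bigl(1-\frac{10}{z}\Bigr).
\]
By the first bound in~\eqref{eq:lines} and AM-GM,
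\[
\Phi(\rho)-\frac{81}{4}\Bigl(1-\frac{10}{z}\Bigr)
\ge\frac{5z}{3}+\frac{405}{2z}-\Bigl(\frac{25}{3}+8.15+\frac{81}{4}\Bigr)
\ge\sqrt{1350}-36.74>0.
\]

(ii) Put \(S=5v+6u\). Suppose first that \(5v\le6u\). Since \(v\le1\) and
\(1/3\le u\le1\),
\[
u(13-S)\ge u(8-6u)=2+2(3u-1)(1-u)\ge2.
\]
As \(5\rho-6\le0\), the first bound in~\eqref{eq:lines} gives
\[
(5v-6u)(13-S)=(5\rho-6)\,u(13-S)\le10\rho-12\le\Phi(\rho)-3.85.
\]
If \(5v>6u\), put \(z=5\rho+6>12\). Then
\[
(5v-6u)(13-S)=\Bigl(1-\frac{12}{z}\Bigr)S(13-S)
\le\frac{169}{4}\Bigl(1-\frac{12}{z}\Bigr).
\]
By the second bound in~\eqref{eq:lines} and AM-GM,
\[
\Phi(\rho)-\frac{169}{4}\Bigl(1-\frac{12}{z}\Bigr)
\ge3z+\frac{507}{z}-74.15\ge78-74.15=3.85.
\]

(iii) Put \(w=1-u\) and
\[
y=\frac{u(7-12u)}{6w}=u\Bigl(2-\frac{5}{6w}\Bigr).
\]
We have \(0<y\le1/4\), because \(1/4-y=(1-3u)(3-8u)/(12w)\). Apply
\eqref{eq:tangent} with \(t=w(1-y)=1-\frac{13}{6}u+2u^2\), and then use
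\(60uv\le25v^2+36u^2\):
\[
\Phi(\rho)\ge(65-60u)v+20\log t
\ge65v-25v^2-36u^2+20\log w+20\log(1-y).
\]
Adding \(\Phi(w)=10-A-30u-20\log w\) and using \(A<8.15\), we get
\[
\Phi(w)+\Phi(\rho)\ge65v-25v^2-60u+1.85+E,
\qquad E=30u-36u^2+20\log(1-y).
\]
It remains to show that \(E\ge0\). By~\eqref{eq:logs},
\(20\log\frac43=20\log2-A<5.8\). Concavity of \(\log(1-y)\) on \([0,1/4]\)
therefore gives \(20\log(1-y)\ge-80y\log\frac43\ge-\frac{70}{3}y\). Hence, by
AM-GM,
\[
\frac{E}{u}\ge30-36u-\frac{70}{3}\Bigl(2-\frac{5}{6w}\Bigr)
=36w+\frac{175}{9w}-\frac{158}{3}
\ge20\sqrt7-\frac{158}{3}>0.\qedhere
\]
\end{proof}

\subsection{The Telescoping Inequality}

The three estimates combine into one inequality for two consecutive steps of
the chain.

\begin{lemma}[Two-step inequality]\label{lem:twostep}
For \(0\le a<1\), \(0<b<1\) and \(0<c\le1\),
\[
\Phi\Bigl(\frac{b}{1-a}\Bigr)+\Phi\Bigl(\frac{c}{1-b}\Bigr)
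\ge60(b+c)+V(a)-V(c)-58.15.
\]
\end{lemma}

\begin{proof}
Put \(h=1-a\) and \(u=1-b\). If \(b\le2/3\), then parts (i) and (ii) of
Lemma~\ref{lem:quadratic} give
\begin{align*}
\Phi(b/h)&\ge(6b-5h)(9-6b-5h)=V(a)-20+54b-36b^2,\\
\Phi(c/u)-3.85&\ge(5c-6u)(13-5c-6u)=60c-V(c)-42+6b+36b^2.
\end{align*}
Their sum is the claim.

Now let \(b>2/3\). For fixed \(h\le1\), the difference
\(\Phi(b/h)-\Phi(b)=30b(1/h-1)+20\log h\) is nondecreasing in \(b\). Comparing
with its value at \(2/3\) and using part (i), we get
\[
\Phi(b/h)-\Phi(b)\ge\Phi\Bigl(\frac{2}{3h}\Bigr)\ge(4-5h)(5-5h)=V(a).
\]
Part (iii) gives
\[
\Phi(b)+\Phi(c/u)\ge65c-25c^2-60u+1.85=60(b+c)-V(c)-58.15.
\]
Again the sum is the claim.
\end{proof}

\begin{proposition}[Boundary estimate]\label{prop:boundary}
If \(x\in\Omega\) has a zero coordinate, then \(C_9(x)\ge1/100\).
\end{proposition}

\begin{proof}
After a cyclic shift, \(x_0=x_9=0\). By continuity on \(\Omega\), we may assume
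that \(x_1,\ldots,x_8>0\). Then
\[
g_0=0,\qquad 0<g_1,\ldots,g_7<1,\qquad g_8=1.
\]
Since \(1-g_{i-1}=x_i/s_{i-1}\), we have \(\rho_i=g_i/(1-g_{i-1})\) for
\(i=1,\ldots,8\). Apply Lemma~\ref{lem:twostep} to the four triples
\[
(g_0,g_1,g_2),\quad(g_2,g_3,g_4),\quad(g_4,g_5,g_6),\quad(g_6,g_7,g_8)
\]
and add. The terms in \(V\) telescope to \(V(0)-V(1)=-20\). Together with
\(\Phi(\rho_0)\ge0\) and \(g_0=0\), this yields
\[
\sum_{i=0}^{8}\Phi(\rho_i)\ge60\sum_{i=0}^{8}g_i-20-4\cdot58.15
=60\sum_{i=0}^{8}g_i-252.6.
\]
Because \(\prod_i\rho_i=1\), the left side equals \(30\sum_i\rho_i-180-9A\).
By \eqref{eq:ratio} and~\eqref{eq:logs},
\[
30\,C_9(x)=30\sum_i\rho_i-60\sum_i g_i\ge9A-72.6>0.3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:exists}, \(C_9\) has a minimizer on \(\Omega\). Let \(x\) be
any minimizer. Constant tuples give the value \(0\), so \(C_9(x)\le0\), and
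Proposition~\ref{prop:boundary} shows that all coordinates of \(x\) are
positive. By Lemma~\ref{lem:interior}, \(x\) is constant. Thus the minimum is
\(0\), and it is attained exactly at the constant tuples.
\end{proof}

\section{Limitations}

The reductions of Section~\ref{sec:reductions} work for every odd
\(n=2m+1\ge3\). For such \(n\), applying Lemma~\ref{lem:twostep} \(m\) times
gives
\[
30\,C_n(x)\ge A-m(18.15-2A)
\]
for nonnegative tuples with a zero coordinate and nonzero denominators. The
right side is positive for \(m\le4\), so the same proof covers \(n=3,5,7\). It
is negative for \(m=5\), so the argument does not recover the case \(n=11\)
proved in~\cite{XuYu,GQCFG}. The constant \(1/100\) in
Proposition~\ref{prop:boundary} is not optimal.

\end{document}
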